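# Worst-Case Delay of Maximal-Matching Scheduling in Wireless Networks: A Threshold at Load One Third

Claude

*Autonomous unpublished manuscript*

***Abstract*— Under node-exclusive interference, every maximal-matching scheduler is stable when the load $\beta$ at each node is below $1/2$. We ask when its delay is also independent of the network size $n$. For single-hop packets with a token-bucket constraint at each node, we determine how the worst case over networks, arrivals and maximal matchings grows with $n$. For any fixed burst allowance above an absolute constant, the delay is $\Theta(1)$ for $\beta<1/3$, $\Theta(\log n)$ at $\beta=1/3$, and $n^{\Theta(1)}$ for $1/3<\beta<1/2$. Just above the threshold, the exponent is of order $3\beta-1$. At $\beta=1/2$ the backlog is still bounded, and its worst case lies between $2^{\Omega(n)}$ and $2^{O(n\log n)}$. For rational $\beta$, the logarithmic and polynomial delays occur in the energy minimization protocol of Lin, Lin and Shroff, with constant offered loads, fixed link priorities and suitably chosen initial prices.**

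***Index Terms*— Maximal Matching, Worst-Case Delay, Adversarial Queueing, Cross-Layer Optimization.**

## I. Introduction

Maximal matching is a popular scheduler for wireless networks and crossbar switches. It is easy to compute locally, and it is stable at every node load below $1/2$, whichever maximal matching is chosen [2], [3]. A protocol designer can therefore treat it as a black box.

The energy minimization protocol of Lin, Lin and Shroff [1] does exactly this. Node prices limit the rate of link-activation requests at each node to $\beta$, and an unspecified maximal matching carries out the requests later. Under a second-order approximation of the power-rate function, the power used is essentially within a factor $1/\beta$ of optimal, so $\beta$ is set close to $1/2$. Lemma 5 of [1] bounds the wait of a request by
$$\frac{16\sigma}{(1/2-\beta)^3}\sum_v |N(v)|^2,$$
where $\sigma$ measures burstiness and $|N(v)|$ is the degree of $v$. This bound depends on the entire network, although a link competes only with its neighbors. The simulations in [1] show far smaller delays.

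In this work, we ask whether the dependence on the network is real. We show that, in the worst case, it disappears exactly when $\beta<1/3$, that is, when the power guarantee $1/\beta$ exceeds $3$.

The closest earlier results concern switches, where $\beta$ corresponds to the reciprocal of the speedup. Weller and Hajek [4] study matching algorithms under deterministic port constraints. Charny, Krishna, Patel and Simcoe [5] obtain size-independent delay for every maximal matching when the speedup exceeds $4$, and for the oldest-first rule when it exceeds $2$. We know of no earlier determination of the threshold for arbitrary maximal matchings, or of the growth beyond it. For stochastic arrivals, [6] and [7] bound network averages, and [8] studies per-link tail exponents.

Our contributions are as follows. The lower bounds require $\sigma$ to exceed an absolute constant.

- We locate the threshold at $\beta=1/3$ and determine the delay throughout the transition, up to constants in the prefactor and in the exponent.
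- We show that the backlog is finite at $\beta=1/2$, but can be exponential in $n$.
- We show that the protocol of [1] can itself generate the traffic behind our delay lower bounds.

Section II gives the model, and Section III develops the tools. Section IV contains the main results. Section V returns to the protocol, and Section VI concludes.

## II. Problem Formulation

The network has $n\ge3$ nodes and at most one link for each ordered pair of nodes. It starts empty. Slot $t$ runs from time $t-1$ to time $t$. In slot $t$, the scheduler chooses a maximal matching among the links that are nonempty at time $t-1$, and serves the first packet of each chosen link. At most one new packet then arrives on each link at time $t$. A packet that arrives at time $s$ and is served in slot $t$ has delay $t-s$.

Let $\nu_e(t)$ be the queue of link $e$, and let $B_v(t)=\sum_{e\ni v}\nu_e(t)$. Let $A_v(s,t]$ count the arrivals on links incident to $v$ at times in $(s,t]$. We assume that $\sigma\ge2$ and
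$$A_v(s,t]\le\beta(t-s)+\sigma\qquad\text{for all } v \text{ and all integers } s\le t. \tag{1}$$
The virtual packets of [1] satisfy (1). Indeed, the price update
$$\mu_v(m+1)=\Big[\mu_v(m)+\alpha\Big(\sum_{e\ni v}t_e(m)-\beta\Big)\Big]^+ \tag{2}$$
gives (1) with $\alpha\sigma$ equal to the largest rise of any price. Here $t_e(m)\in\{0,1\}$ indicates a request on link $e$.

Let $\mathsf B$ and $\mathsf D$ be the suprema of node backlog and packet delay over all $n$-node networks, all arrivals obeying (1), and all choices of maximal matchings. Both are nondecreasing in $n$ and $\beta$. We write
$$\gamma=1-2\beta,\qquad \kappa=\frac{\gamma}{\beta},\qquad \delta=3\beta-1,\qquad \psi_\delta(L)=\int_0^L e^{\delta x}\,dx .$$
Note that $\kappa=1$ exactly when $\beta=1/3$.

## III. Solution Methodology

### A. Accounting for Unused Bursts

Let $b_v(t)=\max_{s\le t}\{A_v(s,t]-\beta(t-s)\}\in[0,\sigma]$, and define
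$$X_v(t)=B_v(t)+\sigma-b_v(t).$$
This is the backlog plus the burst that is still available. Before the system starts, $X_v=\sigma$. Let $z_v(t)$ indicate that $v$ is busy in slot $t$.

*Lemma 1:* The following hold at integer times.

(i) $B_v\le X_v\le B_v+\sigma$, and $-1\le X_v(t)-X_v(t-1)\le\beta-z_v(t)$.

(ii) If a link $uv$ is nonempty at times $s,\dots,t-1$ and is served $k$ times in slots $s+1,\dots,t$, then
$$X_u(t)+X_v(t)\le X_u(s)+X_v(s)-\gamma(t-s)-k .$$

(iii) At least $X_v(t)-\sigma-\beta(t-s)$ packets at $v$ are present at both times $s\le t$.

*Proof:* If $a$ packets arrive at $v$ at time $t$, then $a-\beta\le b_v(t)-b_v(t-1)\le a$. This gives (i). In each slot of (ii), maximality gives $z_u+z_v\ge1$, and the sum is $2$ when the link is served. For (iii), the count is at least $B_v(t)-A_v(s,t]$, and $A_v(s,t]\le b_v(t)+\beta(t-s)$. ∎

The next bounds are elementary. Part (b) is an extremal argument in the style of [4], [5], and part (c) uses the quadratic Lyapunov function of [1], [3].

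*Lemma 2:* Let $0<\beta<1/2$.

(a) $\sigma/2\le\mathsf B\le\mathsf D\le 6\mathsf B/\gamma$.

(b) If $\beta<1/3$, then $\mathsf D\le2\sigma/(1-3\beta)$.

(c) $\mathsf B\le4n\sigma/\gamma$.

*Proof:* (a) Two adjacent links that each receive packets at $\lfloor\sigma/2\rfloor$ consecutive times create a backlog of at least $\sigma/2$. A node serves at most one packet per slot, so $\mathsf B\le\mathsf D$. Lemma 1(ii) gives $\mathsf D\le2\sup X/\gamma\le 2(\mathsf B+\sigma)/\gamma\le6\mathsf B/\gamma$.

(b) Let $M=X_u(t)$ be the largest value of $X$ up to some horizon, and suppose $M>\sigma$. Put $\ell=\lceil(M-\sigma)/\beta\rceil-1$. By Lemma 1(iii), a packet on some link $uv$ is present at times $t-\ell$ and $t$. Lemma 1(ii) then gives $M+1\le2M-\gamma\ell$, and hence $\gamma(M-\sigma)\le\beta M$. Thus $\sup X\le\gamma\sigma/(1-3\beta)$, and we use $\mathsf D\le 2\sup X/\gamma$.

(c) Maximality gives $\sum_vB_v(t-1)(\beta-z_v(t))\le-\gamma\sum_e\nu_e(t-1)$. By Lemma 1(i),
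$$\|X(t)\|_2^2-\|X(t-1)\|_2^2\le-2\gamma\sum_e\nu_e(t-1)+n\sigma+n .$$
The norm can therefore increase only if $\sum_e\nu_e(t-1)\le n\sigma/\gamma$. In that case $\|X(t)\|_2\le2n\sigma/\gamma+(\sigma+1)\sqrt n\le4n\sigma/\gamma$. ∎

### B. Building Large Delays

Part (b) suggests how delay can grow. A node that keeps a backlog $H$ holds its packets for about $H/\beta$ slots. To block a packet for that long, its other endpoint must spend a backlog of about $\kappa H$. When $\kappa\le1$, smaller backlogs can thus support larger ones. Layered amplification of this kind is familiar in adversarial queueing [9]. The difficulty here is to amplify with few nodes.

*Lemma 3:* There are absolute constants $\sigma_0$ and $c>0$ such that, for $\sigma\ge\sigma_0$ and $1/4\le\beta\le3/8$,
$$\mathsf D\ge c\,\sigma\,\psi_\delta(c\ln n).$$
The bound is attained on trees. If $\delta>0$, their maximum degree is $O(\delta^{-2})$.

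The proof is in Appendix A. It makes each node's backlog follow a shallow sawtooth, so that only a few of its neighbors need nearly as much backlog as it has.

### C. Limiting the Growth

The converse must allow nodes to be reused and to help one another. We therefore measure the large oscillations of $X$ throughout the network, using the play operator of hysteresis theory [10].

Interpolate $X_v$ linearly between integer times. Fix an integer horizon $T$, and let $M$ be the maximum of all $X_v$ up to time $T$. For $\xi\ge0$ and $a\le T$, define $Y_v$ on $[a,T]$ as follows. It starts at $(X_v(a)-\xi)^+$ and moves only when this is needed to maintain $X_v-\xi\le Y_v\le X_v$. Thus $Y_v$ is nonnegative and piecewise linear. It rises only when $Y_v=X_v-\xi$, and it falls only when $Y_v=X_v$. Put
$$\Phi(\xi,a)=\sum_v\Big[\tfrac12Y_v(a)^2+\int_a^T Y_v\,(\dot Y_v)^+\,dt\Big].$$

*Lemma 4:* Suppose that $0.99\le\kappa\le1$, and let $\xi'=(\xi+\sigma)/\kappa+3\sigma$. Then
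$$\Phi(\xi,\;a-12M^2/\sigma)\ge1.08\,\Phi(\xi',a).$$

The proof is in Appendix B. In words, large oscillations require a definite factor more of slightly smaller ones.

## IV. Performance Analysis

### A. The Transition at Load One Third

*Theorem 5:* There are absolute constants $\sigma_0,c,C>0$ such that the following hold for $\sigma\ge\sigma_0$ and $n\ge3$. If $1/4\le\beta\le3/8$, then
$$c\,\sigma\,\psi_\delta(c\ln n)\le\mathsf B\le\mathsf D\le C\sigma\,\psi_\delta(C\ln n). \tag{3}$$
If $3/8\le\beta<1/2$, then $c\,\sigma n^c\le\mathsf B\le\mathsf D\le24\,\sigma n/\gamma^2$.

Together with Lemma 2(b), this shows that the delay is bounded independently of $n$ if and only if $\beta<1/3$. At $\beta=1/3$ it is $\Theta(\sigma\log n)$. The transition takes place in a window of width of order $1/\log n$.

*Proof:* The lower bounds follow from Lemmas 3 and 2(a), and from monotonicity in $\beta$. The upper bound for $\beta\ge3/8$ follows from Lemma 2. It remains to prove the upper bound in (3).

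First let $0.99\le\kappa\le1$. Choose $T$ so that $M$ is attained at time $T$. Put $\xi_0=0$ and $\xi_{i+1}=(\xi_i+\sigma)/\kappa+3\sigma$. Then
$$4\sigma i\le\xi_i\le5\sigma\sum_{j<i}\kappa^{-j}.$$
Let $k$ be the last index with $\xi_k\le M/2$. Then $k\le M/\sigma$ and $\Phi(\xi_k,T)\ge M^2/8$.

We always have $\Phi(0,a)\le nM^2/2+nM(T-a)$. Applying Lemma 4 $k$ times gives
$$1.08^k\,M^2/8\le\Phi(0,\,T-12kM^2/\sigma)\le13\,nM^2(M/\sigma)^2 .$$
Also, $M<2\xi_{k+1}\le10\sigma(k+1)\kappa^{-k}$. Since $1.08\kappa^2>1.05$, it follows that $1.05^k\le10400\,n(k+1)^2$. Hence $k=O(\ln n)$. Finally, $1/\kappa=1+\delta/\gamma\le e^{4\delta}$, so
$$M\le10\sigma\sum_{j\le k}e^{4\delta j}\le3\sigma\,\psi_\delta(4k+4).$$
Lemma 2(a) converts this into a delay bound.

If $\kappa<0.99$, then $\delta\ge1/300$. In this case $\psi_\delta(C\ln n)\ge n$ for large $C$, and Lemma 2 suffices.

If $\delta<0$, monotonicity and Lemma 2(b) give $\mathsf D=O(\sigma\min\{\ln n,1/|\delta|\})$. This proves (3), because $\psi_\delta(L)\ge(1-e^{-1})\min\{L,1/|\delta|\}$. ∎

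### B. The Critical Load

For $\beta>1/2$ the backlog can diverge. Two adjacent nodes can serve other links in alternate slots, while their common link receives packets at a small positive rate. The boundary case is different.

*Theorem 6:* There are absolute constants $c,C>0$ such that, for $\beta=1/2$, $\sigma\ge\sigma_0$ and $n\ge3$,
$$c\,\sigma\,2^{cn}\le\mathsf B\le\sigma\,n^{Cn}.$$

The proof is in Appendix C. The upper bound follows the idea of the perceptron cycling theorem [11].

By monotonicity and Lemma 2(a), $\mathsf D\le6\sigma n^{Cn}/\gamma$ for all $\beta<1/2$. For fixed $n$ and $\sigma$, the cubic pole in the delay bound of [1] can therefore be replaced by a simple pole.

## V. Mapping to the Energy Minimization Protocol

The arrivals in Lemma 3 are chosen by an adversary, while those in [1] are generated by prices. We now show that this restriction does not remove the effect.

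We recall the iteration of [1]. Let $h$ be the power-rate function, and let $h^*(q)=\max_y\{qy-h(y)\}$, with $y$ ranging from $0$ to the maximum rate. A link $e$ from $x$ to $r$ sets $t_e=1$ exactly when
$$h^*\big(\max_d(q_x^d-q_r^d)\big)\ge\mu_x+\mu_r. \tag{4}$$
It then assigns the maximizing rate to the maximizing destination. The price $\mu_v$ follows (2). The price $q_v^d$ changes by $\alpha$ times the net inflow at $v$ for destination $d$, including the offered load, and is kept nonnegative. By convention, $q_d^d=0$.

*Theorem 7:* Let $\beta\in[1/3,1/2)$ be rational. Let $h$ be increasing, differentiable and strictly convex on $[0,\infty)$, with $h(0)=0$. For infinitely many $N$, there are an $N$-node bipartite network, a maximum rate, equal constant single-hop loads, and a fixed priority order on the links, with the following property. For every sufficiently small $\alpha$, there are initial prices for which:

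- the requests are periodic, and each $\mu_v$ stays in an interval of length $O(\alpha)$, with an absolute implied constant;
- under greedy matching in priority order, some request in every period waits $\Omega(\log N)$ slots if $\beta=1/3$, and $N^{\Omega(1)}$ slots if $\beta>1/3$.

The proof is in Appendix D. The theorem covers the AWGN power-rate function.

## VI. Conclusion

For an unspecified maximal matching, the stability threshold is $1/2$, but the threshold for size-independent worst-case delay is $1/3$. A protocol that operates between these loads needs a further property of its scheduler, such as the oldest-first rule of [5], to guarantee such a delay for all traffic obeying (1).

We have not determined the exact exponent for $1/3<\beta<1/2$. A factor $\log n$ also remains in the exponent at $\beta=1/2$. Our lower bounds concern the worst case, and they do not describe the typical behavior of randomized matchings.

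## Appendix

### A. Proof of Lemma 3

Take $\sigma_0=20000$, $\varepsilon=1/200$ and $\theta=\lfloor\sigma/2\rfloor$. Here $1/4\le\gamma\le1/2$ and $2/3\le\kappa\le2$.

Call a time $t$ a *tick* if $\lfloor\beta t\rfloor>\lfloor\beta(t-1)\rfloor$. The number of ticks among $\ell$ consecutive times differs from $\beta\ell$ by less than $1$. Only this property is used, so we may shift the time origin. Every node will receive at most one packet per tick, apart from at most $\sigma-1$ *extra* packets in total. This ensures (1). An extra packet arrives on a link to a private leaf and is served in the next slot.

**Jobs.** A *job* on the integer interval $[0,\tau]$ consists of:

- a real function $f$ with increments in $[\beta-2\varepsilon,\,1-\beta+2\varepsilon]$;
- an integer-valued function $S$ with $|S-f|\le1/2$;
- a set $Q\subseteq[0,\tau]$ of reserved ticks.

The increments of $S$ are $0$ or $1$. Slot $t$ is *on* if $S(t)>S(t-1)$. The job has *size* $H$ if
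$$|Q|+f(t)-f(s)-\beta(t-s)\le H-s/8\qquad(0\le s\le t\le\tau). \tag{5}$$
In particular, $\tau\le8H$.

A rooted tree *performs* the job if it has a finite run of maximal matchings, starting and ending empty and obeying the tick rule, with two further properties. The root does not use the reserved ticks. Among slots $1,\dots,\tau$, the root is busy exactly in the on-slots. The run may begin before time $0$.

Put
$$g(H)=\frac{\kappa\theta}{16}+\frac{\delta}{\beta}H,\qquad \Psi(H)=\int_0^H\frac{dx}{g(x)}.$$
Note that $g(0)\ge400$.

*Claim:* There is an absolute constant $\lambda$ such that, whenever $g(H)\ge g(0)/2$, every job of size $H$ is performed by a tree with at most $4e^{\lambda\Psi(H)}$ nodes.

We use induction on $\lceil H\rceil$. If $\tau\le\theta$, extra packets fill all on-slots, and two nodes suffice. Otherwise $H>\theta/8$. Set
$$K=H-\theta/16,\qquad g=g(H)=H-\kappa K,\qquad w=\lfloor g/200\rfloor,\qquad P=w+\frac{K+4}{\beta}.$$
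Then $w\ge g/400$ and $P\ge H\ge g\ge200w$.

**Step 1: The root's schedule.** Define
$$\varphi(t)=\varepsilon\operatorname{dist}(t,P\mathbb Z)+w|t|/P .$$
This function is even, subadditive and $2\varepsilon$-Lipschitz. It also satisfies
$$\varphi(\ell)\le\varepsilon(P-\ell)+w\qquad(0\le\ell\le P). \tag{6}$$
For $t<0$, put $f(t)=f(0)+\beta t+\varphi(t)$, and let $S(t)$ be a nearest integer. Let $t_0$ be the largest negative integer with $\varphi(t_0)\ge K$.

The on-slots in $(t_0,0]\cup(\theta,\tau]$ are the *main* slots. From last to first, give each main slot $d$ a packet that arrives at the latest unreserved, unassigned tick $a<d$. This assignment preserves order. We claim that
$$\beta(d-a)\le K+4-\tilde\varphi(d), \tag{7}$$
where $\tilde\varphi(d)=\varphi(d)$ for $d\le0$ and $\tilde\varphi(d)=d/16$ for $d>0$. Note that $\tilde\varphi\ge\varphi$.

By the greedy rule, there is a main slot $d'\ge d$ such that all unreserved ticks in $[a,d'-1]$ are assigned to main slots in $[d,d']$. Let $J$ be the number of these slots. Then $\beta(d'-a)\le J+1+|Q|$, and the term $|Q|$ can be dropped if $d'\le0$. There are three cases.

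- If $d'\le0$, then $J\le\beta(d'-d)+\varphi(d')-\varphi(d)+2$, and $\varphi(d')<K$.
- If $d\le0$ and $d'>\theta$, then (5) with $s=\theta$ gives $J+|Q|\le\beta(d'-d)-\varphi(d)+H-\theta/8+3$.
- If $d>\theta$, then (5) with $s=d$ gives $J+|Q|\le\beta(d'-d)+H-d/8+2$.

Each case implies (7).

The first main slot $d_1$ is at most $t_0+5$. By (7), its packet arrives at a time $a_1\ge d_1-16$. Fill the on-slots in $(a_1,t_0]$ and $(0,\theta]$ with extra packets. At most $\theta+16\le\sigma-1$ are needed. The root is now busy exactly in the on-slots throughout $(a_1,\tau]$.

**Step 2: The children.** Partition time into windows of $w$ consecutive times. Put the main packets that arrive in one window on a link to a new child. Let $a$ be the first arrival time on this link and $b$ its last service slot. Put $\rho=P-(b-a)$. Applying (7) to the last packet gives
$$0\le\tilde\varphi(b)\le\beta\rho,\qquad\text{and hence}\qquad b^+\le6\rho. \tag{8}$$

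Give the child the job $(t-f(t),\,t-S(t))$ on $[a,b]$, with the arrival times on this link reserved. A child that performs this job is busy with its own links exactly when the root is idle. So the common link always has a busy endpoint while it is nonempty, and the child is free whenever the root serves it. The combined schedules are therefore maximal matchings, and the tick rule holds.

We next bound the size of the child's job. Let $E(t)=f(t)-f(0)-\beta t$. The function $E-\varphi$ vanishes for $t\le0$ and has increments at least $-4\varepsilon$ afterwards. Let $a\le s\le t\le b$ and $\ell=t-s$, so that $P-\ell\ge\rho+(s-a)$. By (6) and (8),
$$E(s)-E(t)\le\varphi(\ell)+4\varepsilon t^+\le25\varepsilon(P-\ell)+w .$$
The left side of (5) for the child is thus at most
$$w+\gamma\ell+E(s)-E(t)\le\gamma P+2w-\frac{P-\ell}{8}.$$
Moreover, $\gamma P+2w\le\kappa K+8+2.5w\le H-g/2$. Hence the child's job has size
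$$H'=H-g/2-\rho/8 .$$
This number is nonnegative by (5), and it is at most $H-100$. The induction hypothesis applies.

**Step 3: Counting nodes.** By subadditivity, (6) and (8),
$$\varphi(a)\le\varphi(b)+\varphi(b-a)\le\rho/2+w .$$
If $\rho<jw$ for an integer $j\ge1$, then $|a|\le2jP$ and $\operatorname{dist}(a,P\mathbb Z)\le400jw$. At most $(4j+1)(800j+2)\le4010j^2$ windows contain such a time $a$.

If $(j-1)w\le\rho<jw$, then $H-H'\ge jg/3200$. Since $g(x)\le2g(H)$ on $[0,H]$, we get $\Psi(H)-\Psi(H')\ge j/6400$. Choose $\lambda$ so that
$$\sum_{j\ge1}4010j^2e^{-\lambda j/6400}\le1/2.$$
The tree then has at most $2+2e^{\lambda\Psi(H)}\le4e^{\lambda\Psi(H)}$ nodes, which proves the claim.

If $\delta>0$, then $\rho/w\le P/w=O(1/\delta)$. The same count shows that each node has $O(\delta^{-2})$ children.

**Step 4: A delayed packet.** Join two roots by a link that receives one packet at a tick, which we call time $0$. Let $H\ge2$ and $\tau=\lfloor4(H-1)\rfloor$. Give the roots the complementary jobs $(t/2,S)$ and $(t/2,t-S)$, where $S$ rounds $t/2$ and $Q=\{0\}$. Both jobs have size $H$. The packet is blocked for $\tau$ slots, so its delay is at least $H$. The network has at most $8e^{\lambda\Psi(H)}$ nodes.

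If $\Psi(H)=\beta L$, then
$$H=\beta g(0)\psi_\delta(L),\qquad g(H)=g(0)e^{\delta L},\qquad \beta g(0)\ge\sigma/200.$$
For $n\ge64$, take $L=\ln n/(2\lambda\beta)$. If $\delta<0$, cap $L$ at $\ln2/|\delta|$, which reduces $\psi_\delta(L)$ by at most a factor of $2$. This gives the lemma. The cases $n<64$ and $H<2$ are covered by the example in Lemma 2(a). ∎

### B. Proof of Lemma 4

Regard a packet as present from its arrival time until its service slot begins. At any real time $t$, at most $X_v(t)$ packets are present at $v$. Rounding outward in Lemma 1(iii) shows that at least
$$X_v(t)-3\sigma-\beta(t-s) \tag{9}$$
of them are present throughout $[s,t]$.

A *witness at $u$* is a packet at $u$, together with an interval $[s,t]$ throughout which it is present. Put
$$\Gamma(s,t)=\gamma(t-s)+X_u(t)-X_u(s),$$
and call $(\Gamma(s,t)-\xi)^+$ the *value* of the witness. A family of witnesses is *disjoint* if those with the same packet and the same node have non-overlapping intervals.

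**Step 1: A disjoint family inside $[a,T]$ has total value at most $\Phi(\xi,a)$.**

Let $v$ be the other endpoint of a witness's packet. Lemma 1(ii) gives $X_v(s)-X_v(t)\ge\Gamma(s,t)$. Hence $Y_v(s)-Y_v(t)\ge\Gamma(s,t)-\xi$, and the value is at most $\int_s^t(\dot Y_v)^-$.

At almost every time when $Y_v$ falls, the witnesses charged to $v$ have distinct packets. Their number is at most $X_v=Y_v$. The total value is therefore at most $\sum_v\int_a^T Y_v(\dot Y_v)^-\le\Phi(\xi,a)$.

**Step 2: A rise produces witnesses.**

Write $X=X_u$. Let $r<t$, $x=X(t)$ and $\omega=x-\xi'>m\ge0$. Suppose that $X\le x+\sigma$ on $[r,t]$, and that one of the following holds:

(a) $X(r)=m$;

(b) $m=0$ and $\beta(t-r)\ge2x$.

We construct a disjoint family at $u$, inside $[r,t]$, of value at least $1.08(\omega^2-m^2)/2$.

Given $t'\in(r,t]$ and $x'\le X(t')$, put
$$s(y)=\max\{r,\;t'-(x'-3\sigma-y)/\beta\},\qquad 0<y\le x'-3\sigma .$$
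By (9), the $\lceil y\rceil$-th oldest packet present at $t'$ is present throughout $[s(y),t']$. For each of these packets, choose a $y$ whose value is at least the average over that packet's range of $y$. This gives a family, the *batch* $(t',x')$, of value at least
$$\int_0^{x'-3\sigma}\big(\Gamma(s(y),t')-\xi\big)^+dy .$$
We will use the identity $\kappa(x-3\sigma-y)-\xi-\sigma=\kappa(\omega-y)$. Let $y_0=x-3\sigma-\beta(t-r)$.

*Case 1: $y_0\ge0$.* Then (a) holds, and $y_0\le m$ because $X$ has slope at most $\beta$. Put $\zeta=\omega-m$. For the batch $(t,x)$ we have $X(s(y))\le m+(y-y_0)^+$. Therefore
$$\Gamma(s(y),t)-\xi\ge\kappa\big(\omega-\max\{y,y_0\}\big)+\big(\zeta-(y-y_0)^+\big)^+ .$$
Integrating over $[0,\omega]$ gives a value of at least
$$\kappa(\omega^2-y_0^2)/2+y_0\zeta+\zeta^2/2 .$$
This expression is concave in $y_0\in[0,m]$. At $y_0=m$ it equals $(\kappa+1)(\omega^2-m^2)/2$. At $y_0=0$ it is at least $1.5\kappa(\omega^2-m^2)/2$, because $\omega^2-m^2\le2(m^2+\zeta^2)$. Both bounds suffice.

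*Case 2: $y_0<0$.* Put $t'=t-(x-3\sigma)/\beta>r$ and $\Delta=(x-X(t'))^+$. The batch $(t,x)$ has $s(y)=t'+y/\beta$, and it satisfies
$$\Gamma(s(y),t)-\xi\ge\kappa(\omega-y)+(\Delta-y)^+ .$$
Its value is at least $\kappa\omega^2/2+\min\{\Delta,\omega\}^2/2$.

Now take the batch $(t',x-\Delta)$. Under either (a) or (b), we have $\beta(t'-r)\ge x-\Delta-m$. Hence
$$\Gamma(s(y),t')-\xi\ge\kappa\big(\omega-\Delta-\max\{y,m\}\big)-\Delta .$$
Let $\omega'=(\omega-3\Delta)^+$. This batch has value at least $\kappa(\omega'^2-m^2)/2$. That is trivial if $\omega'\le m$, and otherwise it follows by integrating over $[0,\omega']$.

The two batches lie in $[t',t]$ and $[r,t']$, so their union is disjoint. For every $\Delta\ge0$ we have $\min\{\Delta,\omega\}^2+\omega'^2\ge\omega^2/10$. The total value is thus at least $1.1\kappa(\omega^2-m^2)/2$, which suffices.

**Step 3: Summing over rises.**

Consider the process $Y_u$ that defines $\Phi(\xi',a)$, and its maximal nondecreasing stretches. A stretch that follows a fall starts at a time $r$ with $X_u(r)=Y_u(r)=m$. Suppose that it climbs to $\omega>m$, first reached at time $t$. Then $X_u(t)=\omega+\xi'$, and $X_u\le X_u(t)$ on $[r,t]$. The stretch contributes $(\omega^2-m^2)/2$ to $\Phi(\xi',a)$, and Step 2(a) applies.

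The initial stretch, which may be the single point $a$, contributes $\omega_0^2/2$, where $\omega_0$ is its top value. If $\omega_0>0$, it contains a time $t$ with $X_u(t)=\omega_0+\xi'$. As long as some $s\in[t-6M,t]$ has $X_u(s)>X_u(t)+\sigma$, replace $t$ by $s$. This happens at most $M/\sigma$ times. Step 2(b) then applies with $r=t-6M\ge a-12M^2/\sigma$ and $\omega\ge\omega_0$.

At each node, the intervals used do not overlap. Together, the witnesses form a disjoint family of value at least $1.08\,\Phi(\xi',a)$. Step 1 completes the proof. ∎

### C. Proof of Theorem 6

**Upper bound.** Let $T$ maximize $\|X(T)\|_2$ among the integer times up to some horizon. Let $\chi_e\in\mathbb R^n$ be the indicator vector of the endpoints of $e$. Put
$$r_k=\sigma(400n^3)^k,\qquad E_k=\{e:\nu_e(T)>r_k\}.$$
The spans of $\{\chi_e:e\in E_k\}$ decrease with $k$. So for some $k\le2n$, the spans for $E_k$ and $E_{k+2}$ coincide. Choose a basis from $E_{k+2}$.

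Each $\chi_e$ with $e\in E_k$ has coefficients of absolute value at most $2$ in this basis. Indeed, each component of the basis graph is a tree or has a single cycle, which is odd. Peeling off leaves expresses each coefficient as a signed sum of entries of $\chi_e$, or as half of such a sum.

In $B(T)=\sum_e\nu_e(T)\chi_e$, rewrite the terms from $E_k\setminus E_{k+1}$ in this basis. Each basis coefficient changes by at most $2n^2r_{k+1}\le r_{k+2}$. Thus
$$X(T)=\sum_{e\in E_{k+1}}c_e\chi_e+y,\qquad c_e\ge0,\quad 0\le y_v\le3nr_k. \tag{10}$$

Let $R=20n^2r_k$, and suppose that some $X_v(T)\ge R+\sigma$. Let $s<T$ be the last integer time with $\|X(s)-X(T)\|_\infty\ge R$. Throughout $[s,T]$, the vector $X$ is within $R+1$ of $X(T)$ in every coordinate. By Lemma 1(ii), a link is served at most $4(R+1)$ times in any part of $[s,T]$ during which it stays nonempty. So $\nu_f(T)\ge\nu_f(t)-4(R+1)$ for all links $f$ and all $t\in[s,T]$.

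If a link $e$ at $u$ is empty at some $t\in[s,T]$, it follows that
$$\nu_e(T)\le B_u(T)-B_u(t)+8n(R+1)\le20nR=r_{k+1}.$$
Every link of $E_{k+1}$ is therefore nonempty throughout $[s,T]$. With $d=X(T)-X(s)$, Lemma 1(ii) gives $\langle\chi_e,d\rangle\le0$ for these links. By (10),
$$\langle X(T),d\rangle\le3n^2r_k(R+1)<R^2/2\le\|d\|_2^2/2 .$$
This implies $\|X(s)\|_2>\|X(T)\|_2$, a contradiction. Hence $\mathsf B\le\sqrt n\,(20n^2r_{2n}+\sigma)\le\sigma n^{Cn}$.

**Lower bound.** Group the slots into rounds of two. A *cell* is a pair of linked nodes. One of them owns the first slot of each round, and the other owns the second. Each also has a private leaf. All other links join nodes that own different slots.

A node *holds* in a round if a packet arrives on its leaf link just before its own slot and is served in that slot. Unless we say otherwise, every cell node with a nonempty link holds. This blocks all links between cell nodes.

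We use 72 cells, each with $H$ packets on its link, to put $2H$ packets on the link of an empty cell $zz'$. Here $H$ is a multiple of $4$. A *helper* of $z$ is the node of one of these cells that owns the slot not owned by $z$. There are three operations, each lasting one round.

- *Rise toward $v$.* A packet arrives on $zv$ at the start of the round, and $z$ stays idle. For each helper with a nonempty link to $z$, its cell link is served in both slots, and neither node of that cell holds.
- *Move from $v$ to $v'$.* A packet arrives on $zv'$ at the start of the round. Instead of holding, $z$ serves $zv$ in its own slot, and $v'$ serves its cell link in its own slot.
- *Merge.* A packet arrives on $zz'$ at the start of the round. Instead of holding, each of $z$ and $z'$ serves a link to one of its helpers in its own slot.

In each operation, the served links form a maximal matching, and each node receives at most one packet.

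For $i=1,\dots,8$, take $i$ fresh helpers of $z$. Move the $H/4$ packets of each of the previous $i-1$ helpers to a separate fresh helper. Then rise $H/4$ times toward the remaining fresh helper. Each cell spends at most $H/4+H/2$ of its packets. After these eight stages, $z$ has $2H$ packets and has used 36 cells. Do the same for $z'$, and then merge $2H$ times. Finally, let the 72 cells drain without arrivals.

Arrange levels $0,\dots,k$ of 72 cells each, for a total of $288(k+1)$ nodes. To fill a cell, first fill all cells of the level below, one at a time, and then apply the procedure above.

A cell at level $0$ is filled while it holds, by $H_0=4\lfloor(\sigma-1)/4\rfloor\ge\sigma/2$ additional packets. After draining, it receives nothing for $H_0$ rounds. An interval of $\ell$ times meets at most $\ell/2+1$ rounds, and each rest period offsets one filling. So (1) holds. A cell at level $k$ receives $2^kH_0$ packets, which proves the bound for $n\ge288$. For smaller $n$, use the example in Lemma 2(a). ∎

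### D. Proof of Theorem 7

Take $\sigma=\sigma_0$ and the run of Appendix A on $n$ nodes, built for the load $\min\{\beta,3/8\}$. It has $H=O(n)$ by Lemma 2. Since $|t_0|\le KP/w+1$, each generation of the tree extends the run backward by $O(H^2)$. We may thus place the run in an interval $[1,\Pi_0]$ with $\Pi_0=n^{O(1)}$. Call the two sides of the tree left and right.

**Saturating the left nodes.** At each left node $x$, set $\hat b_x(0)=0$ and
$$\hat b_x(t)=\hat b_x(t-1)+A_x(t-1,t]-\beta.$$
Whenever the result would be negative, add a *filler* packet on a link to a new right leaf of $x$. By induction, $0\le\hat b_x\le b_x+1\le\sigma+1$, where $b_x$ refers to the original run.

Choose $\Pi=\Pi_0+O(1)$ such that $\Pi\ge\Pi_0+3\sigma+3$ and $\beta\Pi$ is an integer. Then $\hat b_x(\Pi)$ is an integer in $[0,1)$, so it is zero. Repeat all arrivals with period $\Pi$. At every node, they satisfy (1) with burst $\sigma+1$.

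**One packet per link.** Replace each node $v$ by copies $(v,i)$, $i\in\mathbb Z_\Pi$. Replace a packet that arrives on $xr$ at time $t\in[1,\Pi]$ by one packet on each of the links from $(x,i)$ to $(r,i+t)$. Each copy sees the same arrivals as its original, and each link receives exactly one packet per period. The network has $N\le2n\Pi=n^{O(1)}$ nodes.

Order the links by the slot in which their packet was originally served, with fillers last. By induction on the slot, greedy matching in this order reproduces the original service times of all non-filler packets in every period. Since $\ln n=\Omega(\ln N)$, the delay is as claimed.

**Generating the requests.** Choose $R$ with $R^2/\Pi>2\sigma+2$, and a maximum rate above $R$. Offer a flow of rate $R/\Pi$ across each link, from left to right. Put $q^*=h'(R)$. Then $q^*>0$, $h^*(q^*)>0$ and $(h^*)'(q^*)=R$.

For a link $xr$, let $j(m)\in\{0,\dots,\Pi-1\}$ be the time from $m$ until its next prescribed arrival. For a right node $r$, let $b_r$ refer to the periodic arrivals. We claim that the iteration follows
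$$q_x^r(m)=q^*-\frac{\alpha R}{\Pi}\,j(m),\qquad \mu_r(m)=\alpha\,b_r(m-1),$$
$$\mu_x(m)=h^*(q^*)-\alpha(2\sigma+2)+\alpha\,\hat b_x(m-1).$$
The remaining prices are constant. We set $q_r^d=q^*$ for right nodes $r\ne d$, and $q_x^d=0$ when $xd$ is not a link.

For small $\alpha$, the displayed values of $q_x^r$ and $\mu_x$ are positive. On link $xr$, only destination $r$ has a positive price difference. Moreover,
$$h^*(q^*)-\alpha(2\sigma+2)\le\mu_x+\mu_r\le h^*(q^*).$$
If $j(m)=0$, then (4) holds, and the link issues a request with rate $R$. If $j(m)\ge1$, then
$$h^*(q_x^r)\le h^*(q^*)-\alpha R^2/\Pi+o(\alpha)<\mu_x+\mu_r$$
for small $\alpha$, and no request is issued.

The price updates now reproduce the displayed formulas at time $m+1$. Starting from these formulas at $m=1$, the protocol therefore generates exactly the prescribed requests. Each $\mu_v$ stays in an interval of length $\alpha(\sigma+1)$. ∎
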